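# A Square-Root Law for the Data Needed in the Well-Conditioned Inverse Linear Quadratic Regulator Problem with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many transitions are needed to recover the objective function of a linear quadratic regulator when the system and the gain are unknown. The weights belong to a known $d$-dimensional space, and the system has $n$ states and $m$ inputs. We give an estimator that uses one trajectory with probing inputs and Gaussian noise of level $\sigma\le1$. We also prove a lower bound for adaptive experiments that may reset the state. Suppose that the stability and conditioning constants are fixed, $m$ is comparable to $n$, and the prior information is a balanced zero pattern with at most $n/\log^3n$ free entries per row. Then the bounds match up to logarithmic factors: the worst-case number $N$ of transitions needed for a small error $\varepsilon$ is given by $N\min\{N,n\}\approx d(1+\sigma^2/\varepsilon^2)$. For diagonal weights and fixed accuracy, about $\sqrt n$ transitions are therefore necessary and sufficient. On the same class, estimating either the system or the gain requires order $n$ transitions.

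## I. INTRODUCTION

Inverse optimal control (IOC) infers an objective function from the behavior of a controller. It is used to transfer human motion to robots [1] and to analyze biological control systems [2]. In such applications, a system model is rarely available and experiments are expensive.

The inverse linear quadratic regulator (ILQR) problem goes back to Kalman [3]. For a known system, it can be solved by a linear matrix inequality containing the algebraic Riccati equation (ARE) [2], and estimators for noisy data are available [4]. For unknown systems, Qu et al. [5] treated the finite-horizon problem using a persistently exciting trajectory. Yu and Ni [6] recovered both the system and the weights in the finite-horizon continuous-time problem. They used $n$ independent initial states and bounded the error in terms of conditioning indices. Both approaches use enough data to identify the system.

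Sugiura et al. [7] asked whether prior information about the weights allows the use of less data. They showed that a *pair* of transitions gives a linear equation for the ARE variables whenever one transition of the pair follows the controller. They proved that these equations are equivalent to the ARE under the rank conditions of system identification, which require $n+m$ transitions. For diagonal weights, an equation count and an experiment indicated that $n+1+\lceil m/n\rceil$ transitions suffice. This leaves open how large the saving can be, and whether it survives noise.

We answer both questions for approximate recovery in well-conditioned problems. Our upper bound holds for every linear prior. It requires an exponentially stable closed loop and a probing input, and it is polynomial in the inverse of a conditioning constant. Our lower bound holds for every balanced zero pattern with at most $n/\log^3n$ free entries per row, when $m$ is comparable to $n$. In this setting, with the stability and conditioning constants fixed, the number of transitions needed for a small error $\varepsilon$ at noise level $\sigma\le1$ is

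$$\sqrt d\left(1+\frac\sigma\varepsilon\right)+\frac dn\,\frac{\sigma^2}{\varepsilon^2},\tag{1}$$

up to logarithmic factors. Thus, diagonal weights can be learned from quadratically fewer data than the controller that optimizes them. To our knowledge, neither bound was previously known.

Several ingredients come from other work. Our estimator sums the pairwise equations of [7]. It seeks weights for which the observed controller is stationary, as in gradient-based inverse reinforcement learning [8], but it does not estimate the controller. Repeating an input to remove noise bias is a standard instrumental-variable technique. Square-root savings are known for two-sided sketches of sparse matrices [9], estimation of a scalar measure of learnability [10], and learning a structured matrix from products with it and its transpose [11]. In our problem, products with the transposed system are unavailable. The lower bound uses Assouad's method as in adaptive sensing [12], and rotational invariance as in query lower bounds [13].

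Section II states the problem. Section III presents the estimator and its guarantee. Section IV proves the lower bound, and Section V gives conclusions.

## II. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Let $p=n+m$. The control system is

$$\begin{aligned}x(t+1)&=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,\\ u(t)&=-Kx(t)+v(t),\end{aligned}\tag{2}$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $A$, $B$, and $K$ are unknown. We choose the probing input $v(t)$ subject to $\|v(t)\|^2\le m$ and observe

$$y(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix}+w'(t).$$

The noises $w$ and $w'$ are independent, zero-mean, white Gaussian sequences. Their covariances are at most $\sigma^2I$, where $0\le\sigma\le1$. With $A_K=A-BK$, we assume

$$\|B\|\le\kappa,\qquad\|K\|\le\kappa,\qquad\|A_K^t\|\le\kappa\rho^t\quad(t\ge0),\tag{3}$$

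where $\kappa\ge1$ and $0<\rho<1$.

The objective function is $\sum_t[x(t)^\top Qx(t)+u(t)^\top Ru(t)]$. We write $W=\operatorname{diag}(Q,R)$. For $W>0$, the gain $K$ is optimal exactly when some $P>0$ satisfies the ARE

$$\begin{aligned}A^\top PA-P+Q-K^\top(R+B^\top PB)K&=0,\\ B^\top PA-(R+B^\top PB)K&=0.\end{aligned}\tag{4}$$

Substituting $A=A_K+BK$ shows that (4) is equivalent to $P=P_W$ and $G(W)=0$, where

$$P_W=\sum_{t\ge0}(A_K^t)^\top(Q+K^\top RK)A_K^t,\qquad G(W)=B^\top P_WA_K-RK.\tag{5}$$

The prior information is a $d$-dimensional linear space $\mathcal L$ of symmetric matrices $\operatorname{diag}(Q,R)$. We identify it with $\mathbb R^d$ through an orthonormal basis $W_1,\dots,W_d$ and define

$$\mu=\max\Big\{1,\Big\|\sum_\alpha W_\alpha^2\Big\|\Big\}.$$

This number does not depend on the basis, and $\mu\le p$.

We call $\mathcal L$ a *zero pattern* if it is defined by requiring certain off-diagonal entries to vanish. The other entries of $Q$ and $R$ are *free*. If $s$ is the largest number of free entries in a row, then $\mu=(s+1)/2$. For diagonal weights, $d=p$ and $\mu=1$.

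After $P$ is eliminated, the solution space of the ARE is

$$S=\{W\in\mathcal L\mid G(W)=0\}.$$

Let $\Pi$ be the orthogonal projection onto $S$. As in [7], the error of an estimate $\hat S$ with projection $\hat\Pi$ is $\operatorname{dist}(S,\hat S)=\|\Pi-\hat\Pi\|$.

Let $\Sigma=\sum_{t\ge0}A_K^tBB^\top(A_K^t)^\top$. Our conditioning assumption is that, for some $0<\gamma\le1$,

$$\|G(W)\Sigma^{1/2}\|_F\ge\gamma\|W-\Pi W\|_F\qquad(W\in\mathcal L).\tag{6}$$

Every controllable system satisfies (6) for some $\gamma>0$. We denote by $\mathcal P(\kappa,\rho,\gamma)$ the class of triples $(A,B,K)$ that satisfy (3) and (6) and for which $S$ contains a positive definite matrix.

**Problem 1.** *Given $\mathcal L$, $\kappa$, $\rho$, $\gamma$, $\sigma$, and $\varepsilon$, find the least number $N$ of transitions from which an estimator attains $\operatorname{dist}(S,\hat S)\le\varepsilon$ with probability at least $0.9$ for every system in $\mathcal P(\kappa,\rho,\gamma)$.*

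## III. DATA-DRIVEN ESTIMATION OF THE SOLUTION SPACE

In this section, $C$ and $c$ denote positive constants that depend only on $\kappa$ and $\rho$. Their values may change between occurrences.

### A. Estimation Method

The equations of [7] contain the unstructured unknown $P$. We remove it by summing them along an impulse response and a free response. The terms containing $P$ telescope, and the initial term vanishes because the impulse response starts at the zero state. Hence, $k$ responses of each type give $k^2$ approximate equations for $W$ alone.

Fix integers $k,\tau\ge1$. We divide the trajectory into episodes of length $2\tau$, with local times $0,\dots,2\tau-1$. The *record* of an episode is the vector obtained by stacking $y(\tau),\dots,y(2\tau-1)$. There are two types of episodes.

- In an *impulse episode*, the entries of $v(\tau)$ are independent random signs, and $v=0$ at the other times.
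- In a *release episode*, the entries of $v(0),\dots,v(\tau-1)$ are independent random signs, and $v=0$ afterward.

We draw $k$ independent inputs of each type and apply each input twice, without resetting the state. This uses $N=8k\tau$ transitions. Let $a_i,a_i'$ be the two records of the $i$th impulse input, and let $b_j,b_j'$ be those of the $j$th release input. Define $f_{ij},f'_{ij}\in\mathbb R^d$ and $\hat M\in\mathbb R^{d\times d}$ by

$$(f_{ij})_\alpha=a_i^\top(I_\tau\otimes W_\alpha)b_j,\qquad(f'_{ij})_\alpha=a_i'^\top(I_\tau\otimes W_\alpha)b'_j,$$

$$\hat M=\frac1{k^2}\sum_{i,j=1}^kf_{ij}f_{ij}'^\top.\tag{7}$$

Our estimate $\hat S$ is spanned by the right singular vectors of $\hat M$ whose singular values are below $\gamma^2/2$.

### B. Error Bound

The matrix $\hat M$ estimates the Gram matrix $M$ of the ARE residual, defined by

$$M_{\alpha\beta}=\langle G(W_\alpha)\Sigma^{1/2},G(W_\beta)\Sigma^{1/2}\rangle.$$

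The following theorem requires neither (6) nor optimality of $K$.

**Theorem 1.** *Assume (3). Let*

$$\ell=\log(2k\tau p),\qquad\eta=\tau\ell^{3/2}\left(\frac{\sqrt d}k+\sqrt{\frac\mu k}\right),\qquad\zeta=\tau^2p^2\rho^\tau.$$

*If $\eta\le1$, then with probability at least $0.9$,*

$$\|\hat M-M\|\le C(\eta+\zeta),\qquad\|\hat M\Pi\|\le C(\sigma\eta+\zeta).\tag{8}$$

We first introduce the tools for the proof. A random vector is *standard* if its entries are independent and each is a standard Gaussian variable or a uniform sign. If a $d_1\times d_2$ matrix $T$ is linear in a standard vector, then

$$\Pr(\|T\|>z)\le(d_1+d_2)e^{-z^2/(2\nu)},\qquad\nu=\max\{\|\mathbb ET^\top T\|,\|\mathbb ETT^\top\|\}.\tag{9}$$

This is [14, Theorem 1.5]. The mixed case follows from the case of signs by the central limit theorem.

For a family $\mathcal X=(X_1,\dots,X_d)$ of matrices, define the norm

$$|\mathcal X|=\max\Big\{\max_{\|\theta\|=1}\Big\|\sum_\alpha\theta_\alpha X_\alpha\Big\|_F,\ \Big\|\frac1\mu\sum_\alpha X_\alpha X_\alpha^\top\Big\|^{1/2},\ \Big\|\frac1\mu\sum_\alpha X_\alpha^\top X_\alpha\Big\|^{1/2}\Big\}.$$

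Replacing members by zero does not increase this norm. By the definition of $\mu$, for any compatible matrices $H$ and $H'$,

$$\big|\big(H^\top(I_\tau\otimes W_\alpha)H'\big)_\alpha\big|\le\sqrt\tau\,\|H\|\|H'\|.\tag{10}$$

In the next two lemmas, $\ell\ge1$, and $k$, $d$, and all matrix dimensions are at most $e^{2\ell}$. The constants are absolute. The proofs are in the supplementary material.

**Lemma 1.** *Let $T(g)$ and $T'(g)$ be matrices of equal size that are linear in a standard vector $g$. Suppose that $\|\mathbb ET^\top T\|\le1$ and $\|\mathbb ETT^\top\|\le\nu$, where $\nu\ge1$, and likewise for $T'$. For independent copies $g_1,\dots,g_k$,*

$$\mathbb E\Big\|\frac1k\sum_iT(g_i)^\top T'(g_i)-\mathbb ET^\top T'\Big\|\le C\left(\ell\sqrt{\frac\nu k}+\ell^2\frac\nu k\right).$$

**Lemma 2.** *Let $(g_i)_{i\le k}$ and $(e_j)_{j\le k}$ be two independent i.i.d. sequences of standard vectors. Set $(\phi_{ij})_\alpha=g_i^\top X_\alpha e_j$ and $(\phi'_{ij})_\alpha=g_i^\top X'_\alpha e_j$. If $\eta_0=\ell^{3/2}(\sqrt d/k+\sqrt{\mu/k})\le1$, then with probability at least $0.97$,*

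$$\Big\|\frac1{k^2}\sum_{i,j}\phi_{ij}\phi_{ij}'^\top-\big[\langle X_\alpha,X'_\beta\rangle\big]_{\alpha,\beta}\Big\|\le C\eta_0|\mathcal X||\mathcal X'|.$$

*Proof of Theorem 1.* We first remove the dependence between episodes. An *ideal record* is obtained with the same inputs and noises, but with the state set to zero at the start of its episode. Let $\tilde M$ be (7) computed from ideal records.

By (3), the $L^4$ norm of $\|x(t)\|$ is at most $C\sqrt p$. Hence, actual and ideal records have $L^4$ norms at most $C\sqrt{\tau p}$, and their differences have $L^4$ norms at most $C\rho^\tau\sqrt p$. The vector $(a^\top(I_\tau\otimes W_\alpha)b)_\alpha$ has norm at most $\|a\|\|b\|$. Each term of (7) is multilinear in four records, so Hölder's inequality gives $\mathbb E\|\hat M-\tilde M\|\le C\zeta$. Therefore, with probability at least $0.97$,

$$\|\hat M-\tilde M\|\le C\zeta.\tag{11}$$

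Next, let $\Phi$ and $\Psi$ stack the following blocks for $0\le t<\tau$:

$$\Phi_t=\begin{bmatrix}I\\-K\end{bmatrix}A_K^t,\qquad\Psi_0=\begin{bmatrix}0\\I\end{bmatrix},\qquad\Psi_t=\Phi_{t-1}B\quad(t\ge1).$$

From (5), $G(W)=\sum_{t\ge0}\Psi_t^\top W\Phi_t$. Its truncation is $G_\tau(W)=\Psi^\top(I_\tau\otimes W)\Phi$. Applying (10) with $\tau=1$ to each term gives

$$|(G(W_\alpha))_\alpha|\le C,\qquad|(G(W_\alpha)-G_\tau(W_\alpha))_\alpha|\le C\rho^\tau.\tag{12}$$

The matrix $D=[A_K^{\tau-1}B\ \cdots\ B]$ satisfies $\|DD^\top-\Sigma\|\le C\rho^\tau$. The norms of $\Phi$, $\Psi$, and $D$ are at most $C$.

The ideal records can be written as

$$\begin{aligned}a_i&=[\Psi\ \ \Gamma\ \ 0]\,g_i,&\quad a_i'&=[\Psi\ \ 0\ \ \Gamma]\,g_i,\\ b_j&=[\Phi D\ \ \Gamma\ \ 0]\,e_j,&\quad b_j'&=[\Phi D\ \ 0\ \ \Gamma]\,e_j.\end{aligned}$$

Here, the $g_i$ and $e_j$ are independent standard vectors. Each consists of a probing input and the normalized noises of its two episodes. The matrix $\Gamma$ maps normalized noise to the record. It is a truncated stable convolution together with the measurement noise, so $\|\Gamma\|\le C\sigma$.

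Thus, $\tilde M$ has the form in Lemma 2, with $|\mathcal X|,|\mathcal X'|\le C\sqrt\tau$ by (10). The matrices $X_\alpha$ and $X'_\beta$ have $3\times3$ blocks, and only the $(1,1)$ block can be nonzero in both. Hence,

$$\langle X_\alpha,X'_\beta\rangle=\langle G_\tau(W_\alpha)D,G_\tau(W_\beta)D\rangle.$$

By (12), this matrix is within $C\rho^\tau$ of $M$ in spectral norm. Lemma 2 and (11) give the first inequality in (8).

For the second inequality, choose the basis so that each $W_\beta$ lies in $S$ or in $S^\perp$. Multiplying $\tilde M$ by $\Pi$ on the right replaces $X'_\beta$ by zero for $W_\beta\in S^\perp$. For the remaining indices, $G(W_\beta)=0$. Their $(1,1)$ blocks therefore form a family of norm at most $C\rho^\tau$. Every other nonzero block contains $\Gamma$, so the whole remaining family has norm at most $C(\sigma\sqrt\tau+\rho^\tau)$.

Since $M\Pi=0$, another application of Lemma 2, together with (11), gives the second inequality. The three events used hold simultaneously with probability at least $0.91$. ∎

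### C. Sufficient Number of Data

**Theorem 2.** *Assume (3) and (6), and let $0<\varepsilon\le1/2$. Set $\chi=1+\sigma/\varepsilon$ and $\Lambda=\log(p/(\gamma\varepsilon))$. There are $k$ and $\tau$, depending only on the quantities given in Problem 1, such that*

$$N\le C\Lambda^6\left(\frac{\chi\sqrt d}{\gamma^2}+\frac{\chi^2\mu}{\gamma^4}\right)\tag{13}$$

*and $\operatorname{dist}(S,\hat S)\le\varepsilon$ with probability at least $0.9$.*

*Proof.* Let $c$ be sufficiently small. Take $\tau=\lceil C'\Lambda\rceil$, with $C'$ large enough that $\zeta\le c\gamma^2\varepsilon$, and take

$$k=\big\lceil C''\Lambda^5(\gamma^{-2}\chi\sqrt d+\gamma^{-4}\chi^2\mu)\big\rceil.$$

Because $d\le p^2$ and $\mu\le p$, we have $\ell\le C(\Lambda+\log C'')$. A sufficiently large $C''$ therefore gives $\eta\le c\gamma^2/\chi$. Since $\sigma/\chi\le\varepsilon$, Theorem 1 yields

$$\|\hat M-M\|\le\gamma^2/4,\qquad\|\hat M\Pi\|\le\gamma^2\varepsilon/2.$$

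By (6), $M$ has kernel $S$, and its other eigenvalues are at least $\gamma^2$. The first inequality thus implies $\dim\hat S=\dim S$.

The definition of $\hat S$ gives $\|\hat M\theta\|\ge(\gamma^2/2)\|(I-\hat\Pi)\theta\|$ for every $\theta$. Hence, $\|(I-\hat\Pi)\Pi\|\le\varepsilon$. For subspaces of equal dimension, this norm equals $\operatorname{dist}(S,\hat S)$. ∎

For fixed $\kappa$, $\rho$, $\gamma$, $d$, and $\mu$, the system dimensions enter (13) only through logarithms. The theorem also covers solution spaces of dimension greater than one.

## IV. LOWER BOUND ON THE NUMBER OF DATA

We now allow more powerful experiments. At each step, an *adaptive experiment* chooses any state $x$ and any $v$ with $\|v\|^2\le m$, using past observations and its own randomness. It observes

$$u=-Kx+v\qquad\text{and}\qquad Ax+Bu+w,\quad w\sim\mathcal N(0,\sigma^2I),$$

without measurement noise. Such an experiment can reproduce (2) with this process noise. Hence, a lower bound for adaptive experiments applies to Problem 1.

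For $r\ge1$, we call a zero pattern *$r$-balanced* if $R$ has at least $ms/r$ free entries. Diagonal weights are $1$-balanced. In this section, constants depend only on $r$.

**Theorem 3.** *For every $r\ge1$, there are $c,\gamma_0,\varepsilon_0,n_0>0$ with the following property. Let $n\ge n_0$ and $n/r\le m\le rn$. Let $\mathcal L$ be an $r$-balanced zero pattern with $s\le n/\log^3n$. Set $\lambda=s$ if $s<\log n$, and $\lambda=1$ otherwise. Consider an adaptive experiment with $N$ transitions and any $\sigma\in[0,1]$.*

*(a) If $0<\varepsilon\le\varepsilon_0$ and the experiment attains $\operatorname{dist}(S,\hat S)\le\varepsilon$ with probability at least $0.9$ throughout $\mathcal P(3,1/2,\gamma_0)$, then*

$$N\min\{N,n\}\ge c\,\frac d\lambda\left(1+\frac{\sigma^2}{\varepsilon^2}\right).\tag{14}$$

*(b) If it estimates $A$, or estimates $K$, with relative Frobenius error at most $1/20$ and probability at least $0.9$ throughout this class, then $N\ge cn$.*

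### A. A Family of Difficult Systems

We construct systems in which the weights affect the data only through inner products between pairs of responses.

Let $h=\lfloor\min\{n,m\}/3\rfloor$ and $m'=m-h$. Averaging over subsets of inputs shows that some principal $h\times h$ block of $R$ has at least $cns$ free entries. We order the inputs so that it is the leading block.

For a symmetric $h\times h$ matrix $\Delta$ supported on these entries, with $\|\Delta\|\le1/2$, define

$$T_\Delta=\frac{I+\Delta}3,\qquad E=\begin{bmatrix}I_h\\0\\0\end{bmatrix},\qquad E_\Delta=\begin{bmatrix}T_\Delta\\(I-T_\Delta^2)^{1/2}\\0\end{bmatrix}.$$

Both $E$ and $E_\Delta$ are $(n-h)\times h$ matrices with orthonormal columns.

Draw independent uniform orthogonal matrices $\Omega=[\Omega_1\ \Omega_2]$, $Z$, and $O$, of orders $n$, $n-h$, and $h$, where $\Omega_1$ has $h$ columns. Independently, draw $B_2\in\mathbb R^{n\times m'}$ with i.i.d. $\mathcal N(0,1/p)$ entries. Set

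$$\begin{gathered}U=\Omega_2ZE,\qquad B_1=\Omega_2ZE_\Delta,\qquad B=[B_1\ B_2],\\ A_K=UO\Omega_1^\top,\qquad K=\begin{bmatrix}I/3\\B_2^\top U\end{bmatrix}O\Omega_1^\top,\qquad A=A_K+BK.\end{gathered}\tag{15}$$

Let $R_*=\operatorname{diag}(I+\Delta,I_{m'})$ and $W_*=\operatorname{diag}(I_n,R_*)$. Since $A_K^2=0$ and $KA_K=0$, (5) reduces to

$$G(W)=B^\top QA_K-RK.$$

We have $B_1^\top U=T_\Delta$, so $G(W_*)=0$. Thus, $K$ is optimal for $W_*$. These systems are stabilizable. If $m\ge n$, they are almost surely controllable because $B$ has full row rank.

**Lemma 3.** *There is an event of probability at least $0.99$, depending only on $(\Omega,Z,B_2)$, on which every system (15) belongs to $\mathcal P(3,1/2,\gamma_0)$ and has $S=\operatorname{span}\{W_*\}$.*

*Proof.* The random bounds below hold with probability tending to one as $n\to\infty$, uniformly over the patterns in Theorem 3.

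For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+z$ of $\sqrt a$, except with probability at most $2e^{-z^2/2}$ [15, Corollary 5.35]. Since $m'\ge2h$, we obtain

$$\|B_2\|\le2,\qquad\Omega_1^\top B_2B_2^\top\Omega_1\ge cI.\tag{16}$$

In particular, (3) holds with $\kappa=3$ and $\rho=1/2$.

Partition $R$ according to $m=h+m'$. Then $G(W)=[G_1^\top\ G_2^\top]^\top O\Omega_1^\top$, where

$$\begin{aligned}G_1&=B_1^\top QU-R_{11}/3-R_{12}B_2^\top U,\\ G_2&=X(W,B_2)-R_{21}/3,\\ X(W,B_2)&=(B_2^\top Q-R_{22}B_2^\top)U.\end{aligned}$$

We show that $\|G_2\|_F^2$ concentrates uniformly in $W$. Fix $U$ and a family $\mathcal Y=(Y_\beta)$ of $m'\times h$ matrices. Define

$$J(\mathcal Y)_{\alpha\beta}=\langle X(W_\alpha,B_2),Y_\beta\rangle=\langle B_2,\ Q_\alpha UY_\beta^\top-UY_\beta^\top R_{\alpha,22}\rangle.$$

The definitions of $|\mathcal Y|$ and $\mu$ bound both $\|\mathbb EJJ^\top\|$ and $\|\mathbb EJ^\top J\|$ by $4\mu|\mathcal Y|^2/p$. Hence, (9) gives

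$$\mathbb E\|J(\mathcal Y)\|\le C|\mathcal Y|\sqrt{\mu\log p/p}.\tag{17}$$

Taking $Y_\beta=R_{\beta,21}/3$ controls the terms of $\|G_2\|_F^2$ that are linear in $B_2$.

For the quadratic terms, let $\mathcal B(H,H')=[\langle X(W_\alpha,H),X(W_\beta,H')\rangle]_{\alpha,\beta}$, and let $B_2'$ be an independent copy of $B_2$. Jensen's inequality and the change of variables to $(B_2\pm B_2')/\sqrt2$ give

$$\mathbb E\|\mathcal B(B_2,B_2)-\mathbb E\mathcal B(B_2,B_2)\|\le\mathbb E\|\mathcal B(B_2,B_2)-\mathcal B(B_2',B_2')\|\le2\,\mathbb E\|\mathcal B(B_2,B_2')\|.$$

The family $(X(W_\beta,B_2'))_\beta$ has norm at most $2\|B_2'\|$ by (10). By (17), the last expectation is therefore $o(1)$. Computing the mean of $\|G_2\|_F^2$, we conclude that, uniformly over $W\in\mathcal L$ with $\operatorname{tr}R_{22}=0$,

$$\|G_2\|_F^2\ge\frac{m'}p\|QU\|_F^2+\frac hp\|R_{22}\|_F^2+\frac19\|R_{21}\|_F^2-o(1)\|W\|_F^2.\tag{18}$$

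The matrix $U$ has the law of $H(H^\top H)^{-1/2}$, where $H$ is an $n\times h$ standard Gaussian matrix. Apply Lemma 1 with $T(g)=T'(g)=[Q_1g\ \cdots\ Q_dg]$, $k=h$, and $\nu=\mu$. It gives $\|QH\|_F^2/h\ge\|Q\|_F^2-o(1)\|W\|_F^2$ uniformly in $W$. Since $\|H\|\le3\sqrt n$,

$$\|QU\|_F^2\ge c\|Q\|_F^2-o(1)\|W\|_F^2.\tag{19}$$

For every $\Delta$, the formula for $G_1$ also gives

$$\|R_{11}\|_F\le3(\|G_1\|_F+\|Q\|_F+2\|R_{12}\|_F).$$

Together with (18) and (19), this implies $\|G_1\|_F^2+\|G_2\|_F^2\ge c\|W\|_F^2$ whenever $\operatorname{tr}R_{22}=0$. By (16) and $\Sigma\ge B_2B_2^\top$, such $W$ satisfy $\|G(W)\Sigma^{1/2}\|_F\ge\gamma_0\|W\|_F$.

Any $W$ can be given $\operatorname{tr}R_{22}=0$ by subtracting a multiple of $W_*$, and this leaves $G(W)$ unchanged. Both (6) and $S=\operatorname{span}\{W_*\}$ follow. ∎

The next lemma allows us to compare the noisy data produced by two weights.

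**Lemma 4.** *Let $Y$ and $V_0$ have orthonormal columns. Suppose that $H_0=Y^\top V_0$ and a matrix $H_1$ of the same size both have norm at most $1/2$. Then there is $V_1$ with orthonormal columns such that $Y^\top V_1=H_1$ and, for every $v$,*

$$\|(V_1-V_0)v\|\le\frac2{\sqrt3}\|(H_1-H_0)v\|.$$

*Proof.* On the set where $V^\top V=I$ and $\|Y^\top V\|<1$, solve

$$\dot V=(I-VV^\top)Y(I-Y^\top VV^\top Y)^{-1}(H_1-H_0),\qquad V(0)=V_0.$$

The vector field is tangent to this set because $V^\top\dot V=0$. Also, $Y^\top\dot V=H_1-H_0$, so $Y^\top V(t)=(1-t)H_0+tH_1$. The solution stays in the compact subset where $\|Y^\top V\|\le1/2$, and hence exists on $[0,1]$. With $z=(H_1-H_0)v$,

$$\|\dot Vv\|^2=z^\top(I-Y^\top VV^\top Y)^{-1}z\le\tfrac43\|z\|^2.$$

Integration proves the claim for $V_1=V(1)$. ∎

### B. Proof of Theorem 3

We use a standard consequence of rotational invariance. Suppose that a uniform orthogonal matrix has been evaluated on adaptively chosen vectors. Conditional on the answers, its restriction to the orthogonal complement of the queries is a uniform isometry onto the orthogonal complement of the answers.

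*Step 1: Reduction to estimation of $\Delta$.* Suppose that $S=\operatorname{span}\{W_*\}$ and $\operatorname{dist}(S,\hat S)\le\varepsilon$. Then $\hat S$ is a line, and

$$\|\hat\Pi W_*-W_*\|_F\le C\varepsilon\sqrt n.$$

The trace of the $Q$ block of $\hat\Pi W_*$ is within $C\varepsilon n$ of $n$. For small $\varepsilon_0$, the element of $\hat S$ whose $Q$ block has trace $n$ therefore gives an estimate satisfying

$$\|\hat\Delta-\Delta\|_F\le C_0\varepsilon\sqrt n.\tag{20}$$

By Lemma 3, an experiment as in (a) achieves (20) with probability at least $0.89$ for each fixed admissible $\Delta$. The probability includes the random construction (15).

Let $s'=s/\lambda$. If $s\ge\log n$, select all free entries of the leading block. Otherwise, select only its diagonal. Let $\Delta_1,\dots,\Delta_q$ be the corresponding symmetric coordinate matrices, normalized in Frobenius norm. Each row has at most $s'$ selected entries, and

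$$q\ge cns'\ge c'd/\lambda.\tag{21}$$

Write $\Delta(\theta)=\sum_\alpha\theta_\alpha\Delta_\alpha$ and

$$\mathcal K=\{\theta\in\mathbb R^q\mid\|\Delta(\theta)\|\le C_1\sqrt{q/n}\}.$$

For a sufficiently large $C_1$, this set has probability at least $0.9$ under uniform signs and at least $2^{-q}$ under the standard Gaussian law. In the diagonal case, this holds because it contains $[-1,1]^q$. In the other case, it follows from Markov's inequality and

$$\mathbb E\|\Delta(\theta)\|\le C(\sqrt s+\sqrt{\log n}).$$

This bound is a consequence of [16, Theorem 1.1] for Gaussian entries, and it extends to signs by Jensen's inequality.

*Step 2: Reduction of the experiment.* Reveal $\Omega$ and $B_2$ to the experimenter, and let $N'=\min\{N,h\}$. The matrix $O$ enters the observations only through the vectors $O\Omega_1^\top x$.

Orthonormalize the successive vectors $\Omega_1^\top x$. By rotational invariance, their images under $O$ may be taken to be the successive columns of a uniform $h\times N'$ orthonormal frame $\Xi$. This frame can be drawn in advance, independently of everything else. Reveal also $\Xi$ and $ZE\Xi$.

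By (15), the experimenter can now compute $A_Kx$ and $Kx$ for every query. The only remaining information in transition $t$ is

$$ZE_\Delta v_t+\sigma w_t,\tag{22}$$

where $v_t$ consists of the first $h$ entries of the probing input and $w_t$ is standard Gaussian. It suffices to prove (14) for this reduced experiment.

*Step 3: A bound that does not use noise.* By rotational invariance, the conditional law of each answer (22) can be generated from the Gram matrix of

$$[E\Xi\ \ E_\Delta v_1\ \cdots\ E_\Delta v_t].$$

Since $E_\Delta^\top E_\Delta=I$, this matrix depends on $\Delta$ only through $\Xi^\top\Delta v_1,\dots,\Xi^\top\Delta v_t$. Thus, the experiment can be simulated from $NN'$ adaptive scalar linear measurements of $\Delta$ and independent randomness. We extend the simulation to arbitrary $\Delta$ by returning zero whenever it cannot proceed.

Take $\Delta=\delta\Delta(\theta)$, where $\theta\sim\mathcal N(0,I_q)$ and $\delta=\sqrt{n/q}/(2C_1)$. Then $\|\Delta\|\le1/2$ for $\theta\in\mathcal K$. By (20), the simulation estimates $\theta$ within $2C_0C_1\varepsilon\sqrt q$ with probability at least $0.89\cdot2^{-q}$.

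If $NN'\le q/2$, the conditional law of $\theta$ is standard Gaussian on an affine subspace of dimension at least $q/2$. Any ball of that radius then has conditional probability at most $(C\varepsilon)^{q/2}$. This is a contradiction for small $\varepsilon_0$. Hence,

$$NN'>q/2.\tag{23}$$

*Step 4: The effect of noise.* Suppose that $\sigma>0$. Let $\theta$ be uniform on $\mathcal K\cap\{-1,1\}^q$, and take $\Delta=\delta\Delta(\theta)$ with

$$\delta=10C_0\varepsilon\sqrt{n/q}.$$

Again, $\|\Delta\|\le1/2$ for small $\varepsilon_0$. Estimate $\theta_\alpha$ by the sign of $\langle\hat\Delta,\Delta_\alpha\rangle$. When (20) holds, at most $q/100$ signs are wrong. The expected fraction of wrong signs is therefore at most $0.12$.

Condition on $\Omega$, $B_2$, $\Xi$, and the experimenter's randomness. Let $\mathbb P_\theta$ be the law of the remaining observations. Write $\theta^\alpha$ for $\theta$ with coordinate $\alpha$ reversed, and define

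$$t_\alpha=\mathbb E_\theta\big[\mathbf 1\{\theta^\alpha\in\mathcal K\}\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta^\alpha})\big],$$

where $\operatorname{TV}$ is the total variation distance. We have $\Pr(\theta^\alpha\in\mathcal K)\ge8/9$. Pairing $\theta$ with $\theta^\alpha$ shows that sign $\alpha$ is wrong with conditional probability at least $(8/9-t_\alpha)/2$. Averaging over the conditioning variables gives

$$\mathbb E\Big[\frac1q\sum_\alpha t_\alpha\Big]\ge\frac89-0.24>\frac12.\tag{24}$$

Let $\Delta$ and $\Delta'$ correspond to such a pair. Apply Lemma 4 with $Y=E\Xi$, $V_0=E_\Delta$, and $H_1=\Xi^\top T_{\Delta'}$. Since $\Delta'-\Delta=\pm2\delta\Delta_\alpha$, we obtain

$$\|(V_1-E_\Delta)v\|\le\delta\|\Xi^\top\Delta_\alpha v\|.$$

The matrices $[E\Xi\ \ V_1]$ and $[E\Xi\ \ E_{\Delta'}]$ have the same Gram matrix, so their products with $Z$ have the same law. We may therefore use $V_1$ to generate $\mathbb P_{\theta^\alpha}$. Revealing $Z$ can only increase the Kullback–Leibler divergence. Its chain rule gives

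$$\operatorname{KL}(\mathbb P_\theta\|\mathbb P_{\theta^\alpha})\le\frac{\delta^2}{2\sigma^2}\,\mathbb E_{\mathbb P_\theta}\sum_t\|\Xi^\top\Delta_\alpha v_t\|^2.\tag{25}$$

Let $\xi_i$ be the norm of row $i$ of $\Xi$. Let $\bar v_j^2=\mathbb E\sum_t(v_t)_j^2$, where this conditional expectation also averages over $\theta$. Then

$$\sum_i\xi_i^2=N',\qquad\sum_j\bar v_j^2\le Nm.$$

If $\Delta_\alpha$ corresponds to $\{i,j\}$ with $i\ne j$, then $\|\Xi^\top\Delta_\alpha v\|^2\le\xi_i^2v_j^2+\xi_j^2v_i^2$. For $i=j$, this quantity equals $\xi_i^2v_i^2$. Pinsker's and Jensen's inequalities applied to (25) yield

$$\frac1q\sum_\alpha t_\alpha\le\frac\delta{2\sigma q}\sum_{(i,j)\text{ selected}}\xi_i\bar v_j\le\frac{\delta s'}{2\sigma q}\sqrt{N'Nm}\le C\frac\varepsilon\sigma\sqrt{\frac{NN'}q}.$$

The second inequality holds because the indicator matrix of the selected entries has norm at most $s'$. The third uses (21).

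By (24), $NN'\ge cq\sigma^2/\varepsilon^2$. Combining this with (21), (23), and $N'\le\min\{N,n\}$ proves (a).

*Step 5: Estimation of $A$ or $K$.* Return to the original experiment with $\Delta=0$, and suppose that $N\le h/2$. Condition on the observations and on $(\Omega,Z,B_2)$ in the event of Lemma 3.

The queries leave a subspace of $\mathbb R^h$ of dimension at least $h/2$ unexplored. Reversing the sign of $O$ on this subspace preserves its conditional law. This changes $A_K$ by at least $\sqrt{2h}$ and $K$ by at least $\sqrt{2h}/3$ in Frobenius norm. It also changes $A=(I+BB^\top)A_K$ by at least $\sqrt{2h}$.

We have $\|K\|_F\le3\sqrt h$ and $\|A\|_F\le6\sqrt h$. Hence, no estimate has relative error at most $1/20$ for both systems, and the conditional success probability is at most $1/2$. This proves (b). ∎

### C. Comparison of the Bounds

For the patterns in Theorem 3, we have $\mu\le Cd/n\le C\sqrt d$ and $\lambda\le\log n$. Fix $\kappa\ge3$, $1/2\le\rho<1$, and $0<\gamma\le\gamma_0$. Under the assumptions of Theorem 3, (13) and (14) show that the answer to Problem 1 is (1), up to powers of $\log(n/\varepsilon)$. For diagonal weights, it is

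$$\sqrt n\left(1+\frac\sigma\varepsilon\right)+\frac{\sigma^2}{\varepsilon^2}.$$

Adaptive inputs and state resets can improve the worst-case performance of (7) on these classes only by logarithmic factors.

The quantity $N\min\{N,n\}$ is also the order of the number of pairwise equations counted in [7]. That count therefore measures the useful information in the data, both with and without noise. It must be compared with the number $d$ of unknown weights, excluding the entries of $P$.

## V. CONCLUSIONS

We gave an estimator of the ARE solution space from one noisy trajectory, together with a guarantee for every linear prior. For well-conditioned systems with comparable numbers of states and inputs, its data requirement is optimal up to logarithmic factors for all the zero patterns of Theorem 3. In this class, diagonal weights are recovered to fixed accuracy from about $\sqrt n$ transitions, although the system and the gain each require order $n$.

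The recovery is approximate and does not include $P$. We have not determined the optimal logarithmic factors or the optimal dependence on $\gamma$. The latter matters for systems with few inputs: (12) gives $\gamma^2(d-\dim S)\le\operatorname{tr}M\le C\mu m$, so $\gamma$ must be small when $\mu m\ll d-\dim S$.

## SUPPLEMENTARY MATERIAL

*Proof of Lemma 1.* We use the following consequence of [17, Theorem I]. For independent centered random matrices $Z_i$ whose dimensions are at most $e^{2\ell}$,

$$\mathbb E\Big\|\sum_iZ_i\Big\|\le C\sqrt{\ell\nu_0}+C\ell\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2},\tag{26}$$

where $\nu_0=\max\{\|\sum_i\mathbb EZ_iZ_i^\top\|,\|\sum_i\mathbb EZ_i^\top Z_i\|\}$.

A union bound and integration of (9) give $\mathbb E\max_i\|T(g_i)\|^4\le C\nu^2\ell^2$, and likewise for $T'$. For a unit vector $\theta$, expansion of the fourth moment gives

$$\mathbb E\|T\theta\|^4\le3(\mathbb E\|T\theta\|^2)^2\le3.$$

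Consequently,

$$\mathbb E\|T'^\top T\theta\|^2\le(\mathbb E\|T'\|^4\,\mathbb E\|T\theta\|^4)^{1/2}\le C\nu\ell.$$

The same bound holds with $T$ and $T'$ exchanged. Thus, the centered matrices $Z_i=T(g_i)^\top T'(g_i)-\mathbb ET^\top T'$ satisfy $\nu_0\le Ck\nu\ell$ and $\mathbb E\max_i\|Z_i\|^2\le C\nu^2\ell^2$. Substituting in (26) and dividing by $k$ proves the lemma. ∎

*Proof of Lemma 2.* By scaling, assume that $|\mathcal X|,|\mathcal X'|\le1$. Let $V(g)=[X_1^\top g\ \cdots\ X_d^\top g]$, and define $V'$ similarly. Then

$$\|\mathbb EV^\top V\|\le1,\qquad\|\mathbb EVV^\top\|\le\mu,\qquad\mathbb EV^\top V'=[\langle X_\alpha,X'_\beta\rangle]_{\alpha,\beta}.$$

Apply Lemma 1 to $(V,V')$, $(V,V)$, and $(V',V')$. By Markov's inequality, with probability at least $0.99$, all three empirical averages over the $g_i$ are within $C\eta_0$ of their means.

Let $H=[g_1\ \cdots\ g_k]$ and $\Theta=\sum_\alpha X_\alpha X_\alpha^\top$. We have $\operatorname{tr}\Theta\le d$ and $\|\Theta\|\le\mu$. By (9), with probability at least $0.99$,

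$$\|\Theta^{1/2}H\|^2\le C\ell(d+\mu k),$$

and the corresponding bound holds for $\mathcal X'$.

Fix $g_1,\dots,g_k$ in these two events. Define $k\times d$ matrices by

$$T(e)_{i\alpha}=k^{-1/2}g_i^\top X_\alpha e,\qquad T'(e)_{i\alpha}=k^{-1/2}g_i^\top X'_\alpha e.$$

They satisfy

$$\|\mathbb E_eT^\top T\|=\Big\|\frac1k\sum_iV(g_i)^\top V(g_i)\Big\|\le C,\qquad\|\mathbb E_eTT^\top\|=\frac{\|\Theta^{1/2}H\|^2}k\le C\ell\Big(\frac dk+\mu\Big),$$

and likewise for $T'$. The double average in the lemma equals $k^{-1}\sum_jT(e_j)^\top T'(e_j)$. Its conditional mean is $k^{-1}\sum_iV(g_i)^\top V'(g_i)$.

After rescaling by a constant, Lemma 1 applies with $\nu=\ell(d/k+\mu)$. Since $\ell\sqrt{\nu/k}\le\eta_0\le1$, the double average is within $C\eta_0$ of its conditional mean with probability at least $0.99$. Combining the three events proves the lemma. ∎

## REFERENCES

[1] K. Mombaur, A. Truong, and J.-P. Laumond, "From human to humanoid locomotion: an inverse optimal control approach," *Autonomous Robots*, vol. 28, pp. 369–383, 2010.

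[2] M.C. Priess, R. Conway, J. Choi, J.M. Popovich, and C. Radcliffe, "Solutions to the inverse LQR problem with application to biological systems analysis," *IEEE Transactions on Control Systems Technology*, vol. 23, no. 2, pp. 770–777, 2015.

[3] R.E. Kalman, "When is a linear control system optimal?," *Journal of Basic Engineering*, vol. 86, no. 1, pp. 51–60, 1964.

[4] H. Zhang and A. Ringh, "Inverse optimal control for averaged cost per stage linear quadratic regulators," arXiv:2305.15332, 2023.

[5] C. Qu, J. He, and X. Duan, "3DIOC: Direct data-driven inverse optimal control for LTI systems," arXiv:2409.10884, 2024.

[6] M. Yu and Y.-H. Ni, "Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics," arXiv:2608.11932, 2026.

[7] S. Sugiura, R. Ariizumi, M. Tanemura, T. Asai, and S. Azuma, "Data-driven estimation of the algebraic Riccati equation for the discrete-time inverse linear quadratic regulator problem," arXiv:2402.06180, 2024.

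[8] M. Pirotta and M. Restelli, "Inverse reinforcement learning through policy gradient minimization," *AAAI Conference on Artificial Intelligence*, 2016.

[9] G. Dasarathy, P. Shah, B.N. Bhaskar, and R.D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Transactions on Information Theory*, vol. 61, no. 3, 2015.

[10] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," arXiv:1805.01626, 2018.

[11] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson, "Query efficient structured matrix learning," arXiv:2507.19290, 2025.

[12] E. Arias-Castro, E.J. Candès, and M.A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Transactions on Information Theory*, vol. 59, no. 1, 2013.

[13] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599, 2023.

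[14] J.A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, pp. 389–434, 2012.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

[16] A.S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Annals of Probability*, vol. 44, no. 4, pp. 2479–2506, 2016.

[17] J.A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*, Birkhäuser, 2016.
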